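# Tight Regret Lower Bounds for Randomized Learning Dynamics in Two-Player Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In two-player zero-sum games with $n$ actions per player, optimistic Hedge keeps the regret of both players at $O(\log n)$. This rate was recently shown to be optimal among deterministic learning dynamics. That proof builds the game while simulating the players, so it does not apply to dynamics that use random bits. We show that the rate is optimal among all dynamics. We construct a distribution over games on which every randomized dynamic, even a centralized one with exact real-valued feedback, has social regret $\Omega(\min\{T,\log n\})$ with high probability. The method also gives two results on matrix–vector queries. With $q$ queries per round, the randomized round complexity of a constant-accuracy equilibrium is of order $\log n/\log(2q)$. With one query per round and $n$ large, accuracy $\varepsilon$ requires $\Omega(\varepsilon^{-2/3}\log n/\log^3(1/\varepsilon))$ queries. The proofs hide a path in a tree under bounded multiscale noise. A Gaussian change of measure then compares this fixed distribution with an adversary that plants the path only as the algorithm reaches it.

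## 1 Introduction

**Table 1:** Bounds for $n\times n$ games. The notation $\tilde\Omega$ hides powers of $\log(1/\varepsilon)$ only, and the last row assumes that $n$ is large enough in terms of $\varepsilon$.

| | Upper bound | Deterministic lower bound | Randomized lower bound |
|---|---|---|---|
| Social regret and maximum individual regret, $T\ge\log n$ | $O(\log n)$ (Rakhlin and Sridharan, 2013) | $\Omega(\log n)$ (Tsuchiya, 2026) | $\Omega(\log n)$ (**This work, Theorem 9**) |
| Rounds of $q$ queries, small constant accuracy | $O(1+\frac{\log n}{\log 2q})$, randomized (**This work, Theorem 11**) | $\Omega(\log\frac nq)$ (Proposition 12) | $\Omega(\frac{\log n}{\log 2q})$ (**This work, Theorem 11**) |
| Queries for accuracy $\varepsilon$ | $\varepsilon^{-2/3}\,\mathrm{polylog}(n/\varepsilon)$ (Karmarkar et al., 2026) | $\tilde\Omega(\varepsilon^{-2/3})$ (Kornowski and Shamir, 2026); $\Omega(\log n)$ (Tsuchiya, 2026) | $\tilde\Omega(\varepsilon^{-2/3})$ (Wu and Fang, 2026); $\tilde\Omega(\varepsilon^{-2/3}\log n)$ (**This work, Theorem 13**) |

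When both players of a zero-sum game run no-regret algorithms, their average strategies approach a Nash equilibrium at a speed set by the sum of their regrets (Freund and Schapire, 1999). With $m$ and $n$ actions, optimistic Hedge bounds this sum by $O(\log(mn))$ for every horizon $T$ (Rakhlin and Sridharan, 2013; Syrgkanis et al., 2015). Since the bound does not grow with $T$, what remains to be understood is its dependence on the numbers of actions.

Tsuchiya (2025) determined this dependence for optimistic Hedge and asked what it is for general strongly-uncoupled dynamics. Tsuchiya (2026) answered the question for deterministic dynamics. In particular, their minimax regret in $n\times n$ games is $\Theta(\min\{T,\log n\})$. The lower bound simulates the players and adds, in each round, a rank-one matrix that their earlier strategies cannot detect.

Such an adversary must know the players' random bits, and this is a real restriction. We show in Section 5 that the same adversary holds off deterministic algorithms for $\Omega(\log n)$ rounds even when they make $\sqrt n$ queries per round, whereas a randomized algorithm then needs only $O(1)$ rounds. Most natural distributions over games are of no use either: if the entries come from a known countable set, one exact payoff vector can reveal the entire matrix (Hadiji et al., 2023). To our knowledge, no lower bound that grows with $n$ was known for randomized dynamics in this model. This leaves a basic question: can any learning dynamic beat the $\log n$ regret of optimistic Hedge? Further related work is discussed in Appendix A.

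**Contributions of This Paper.** We show that the answer is no.

In Section 3, we prove a composition theorem. It takes a small random game whose winner cannot be identified in fewer than $H$ rounds, and nests $L$ copies along a hidden path in a tree. The resulting game requires $\Omega(HL)$ rounds. The main difficulty is that every level of the tree must be masked by noise whose size does not shrink with $L$, while the payoffs must stay bounded. We let the noise between two actions decay geometrically with the distance from the level at which they separate. Each payoff then receives little noise in total. A query that does not know the path, however, collects noise from exponentially many nodes.

In Section 4, we deduce that the minimax regret over all randomized dynamics is $\Theta(\min\{T,\log n\})$ whenever $m$ and $n$ are polynomially related. The result has a sharp threshold. Two queries always suffice for duality gap $2$, but every constant gap below $2$ requires $\Omega(\log n)$ queries.

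In Section 5, we determine how much parallel queries help. In Section 6, we prove a lower bound in which $\varepsilon^{-2/3}$ and $\log n$ multiply. The earlier bounds in Table 1, including the deterministic ones, give these two factors only separately.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, $\Delta_n$ for the probability simplex, $e_i$ for a standard basis vector, and $\mathbf 1$ for the all-one vector. A *strategy* is a probability vector.

### 2.1 Learning in Two-Player Zero-Sum Games

**Setup.** The game is an unknown matrix $A\in[-1,1]^{m\times n}$, and we put $\underline n=\min\{m,n\}$. In round $t$, the players choose $x_t\in\Delta_m$ and $y_t\in\Delta_n$, and observe $Ay_t$ and $A^\top x_t$, respectively. Their regrets are
$$\mathsf{Reg}^x_T=\max_{x\in\Delta_m}\sum_{t=1}^T\langle x-x_t,Ay_t\rangle,\qquad \mathsf{Reg}^y_T=\max_{y\in\Delta_n}\sum_{t=1}^T\langle y_t-y,A^\top x_t\rangle .$$
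The duality gap of a pair of strategies is
$$\mathsf{Gap}(x,y)=\max_i(Ay)(i)-\min_j(A^\top x)(j).$$
The social regret $\mathsf{SocialReg}_T=\mathsf{Reg}^x_T+\mathsf{Reg}^y_T$ equals $T$ times the gap of the average strategies, and is therefore nonnegative.

**Randomized dynamics and query algorithms.** In each round, a *$q$-algorithm* chooses $q$ pairs $(x,y)\in\mathbb R^m\times\mathbb R^n$ and receives $(Ay,A^\top x)$ for each pair. Its choices are Borel functions of all earlier answers and of a random seed independent of $A$. We take these functions to be defined on all real transcripts.

A *randomized learning dynamic* is a $1$-algorithm that queries strategies. This class contains all strongly-uncoupled dynamics. It also allows shared randomness, free communication and unlimited computation.

**Symmetric games.** Our hard matrices are skew-symmetric. A round then amounts to $2q$ products $z\mapsto Az$, and we refer to these vectors $z$ as the queries of the round. For every strategy $x^*$,
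$$\mathsf{Gap}(x,y)\ge\langle x^*,Ax\rangle+\langle x^*,Ay\rangle,\qquad \mathsf{SocialReg}_T\ge\sum_{t=1}^T\big(\langle x^*,Ax_t\rangle+\langle x^*,Ay_t\rangle\big).\tag{1}$$
A lower bound for square games with at most $\underline n$ actions extends to $m\times n$ games by duplicating rows and columns. Indeed, summing coordinates over duplicates simulates the queries and preserves gaps and regrets.

### 2.2 Optimistic Hedge

Optimistic Hedge plays exponential weights on the cumulative payoff vector, with the latest payoff vector counted twice. We compare our results with the following bounds.

**Theorem 1** (Rakhlin and Sridharan, 2013; constants from Tsuchiya, 2025). *If both players use optimistic Hedge with learning rate $1/2$, then $\mathsf{SocialReg}_T\le2\log(mn)+1$. With learning rate $1/(2\sqrt3)$, each individual regret is $O(\log(mn))$.*

## 3 A Composition Theorem

This section contains the analysis shared by all of our randomized lower bounds. The building block is a small symmetric game whose actions carry labels, one of which beats all the others.

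**Definition 2.** An *$(R,D,h,\gamma)$-gadget* consists of:

- a finite set $\mathcal C$ and a labeling $\chi:\mathcal C\to[R]$;
- fixed skew-symmetric matrices $Q_1,\dots,Q_D\in[-1,1]^{\mathcal C\times\mathcal C}$ of rank at most two, with $Q_\alpha(c,c')=0$ whenever $\chi(c)=\chi(c')$;
- a random pair $(\theta,a)\in\mathbb R^D\times[R]$, which defines the matrix $M=\sum_\alpha\theta(\alpha)Q_\alpha$ and the *winner* $a$.

It must have the following two properties.

- **(G1)** If a deterministic algorithm makes at most $h$ adaptive products $z\mapsto Mz$, then $a$ is uniform on $[R]$ conditionally on the answers.
- **(G2)** With probability at least $R^{-1/32}$, the pair $(\theta,a)$ is *valid*. This means that all entries of $\theta$ and $M$ lie in $[-1,1]$, and that some strategy $\bar x$ supported on $\chi^{-1}(a)$ satisfies $\langle\bar x,Me_c\rangle\ge\gamma$ whenever $\chi(c)\ne a$.

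**Theorem 3.** *Let $q,H\ge1$ and $L\ge2$ be integers, and let $0<\eta<\gamma\le1$. Suppose that there is an $(R,D,2q(H-1),\gamma)$-gadget with*
$$R\ge K^{32},\qquad K=16qHD/\eta .$$
*Then there are a random skew-symmetric matrix $A$, indexed by $\mathcal C^L$ and with entries in $[-1,1]$, and a random strategy $x^*$ such that:*

*(a) $\langle x^*,Az\rangle\ge0$ for every strategy $z$;*

*(b) for every randomized $q$-algorithm, with probability at least $1-R^{-L/64}$, every strategy $z$ queried in the first $H\lfloor L/2\rfloor$ rounds satisfies $\langle x^*,Az\rangle\ge\gamma-3\eta$.*

The distribution of $A$ does not depend on the algorithm. We may therefore fix the seed, and we assume throughout this section that the algorithm is deterministic.

### 3.1 The Payoff Matrix

Let $V_\ell=[R]^\ell$ be the set of nodes at depth $\ell$ of the $R$-ary tree, and let $V_\ell(v)$ be the set of descendants of $v$ at that depth. An action $i=(i_0,\dots,i_{L-1})\in\mathcal C^L$ passes through the nodes
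$$\nu_\ell(i)=(\chi(i_0),\dots,\chi(i_{\ell-1}))\in V_\ell .$$
For a *layer* $\ell\in\{0,\dots,L-1\}$, a symmetric matrix $X$ on $V_\ell$, and a skew-symmetric matrix $Q$ on $\mathcal C$, define the skew-symmetric matrix
$$(X\otimes_\ell Q)(i,i')=X(\nu_\ell(i),\nu_\ell(i'))\,Q(i_\ell,i'_\ell).$$

Take gadget pairs $(\theta_\ell,a_\ell)$ with matrices $M_\ell$, one for each layer. Their winners define the *path* $u_\ell=(a_0,\dots,a_{\ell-1})\in V_\ell$, for $0\le\ell\le L$.

A *noise array* $G$ has a block $G_{\ell,v,\alpha}$ for every $0\le s<\ell\le L-1$, $v\in V_s$ and $\alpha\in[D]$. This block is a matrix on $V_\ell(v)$, extended by zero to $V_\ell$. Its *height* is $r=\ell-s$, and it is a *path block* if $v=u_s$. With $\sigma_r=R^{-r/4}$, put
$$N(G)=\sum_{s<\ell}\ \sum_{v\in V_s}\ \sum_{\alpha}\sigma_{\ell-s}\,\frac{G_{\ell,v,\alpha}+G_{\ell,v,\alpha}^\top}{2}\otimes_\ell Q_\alpha ,$$
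$$B=N(G)+\sum_{\ell=0}^{L-1}e_{u_\ell}e_{u_\ell}^\top\otimes_\ell M_\ell,\qquad A=\frac{B}{1+\eta}.\tag{2}$$
Since the scaling is known, we regard the algorithm as querying $B$.

An *input* consists of the gadget pairs and the noise array. We use two laws on inputs.

- Under the **hard law** $\mathbb P$, the gadget pairs are independent and conditioned to be valid. Given these pairs, the entries of $G$ are independent truncated standard Gaussians. In a block of height $r$, they are conditioned to have absolute value at most $R^{r/8}$ if it is a path block, and at most $2R^{r/8}$ otherwise.
- Under the **reference law** $\mathbb P_0$, the gadget pairs are independent and unconditioned. The array $G$ is independent of them and uses the threshold $2R^{r/8}$ in every block.

The matrix in Theorem 3 is drawn from $\mathbb P$. We take $x^*$ to be the product of the $L$ strategies $\bar x$ supplied by (G2).

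**Lemma 4.** *Under $\mathbb P$, the entries of $A$ lie in $[-1,1]$. Moreover, $\langle x^*,Be_i\rangle=0$ if $\nu_L(i)=u_L$, and $\langle x^*,Be_i\rangle\ge\gamma-\eta$ otherwise.*

*Proof.* If $\nu_L(i)=\nu_L(i')$, then every $Q_\alpha(i_\ell,i'_\ell)$ vanishes, and so $B(i,i')=0$. Otherwise, let $k$ be the first index with $\chi(i_k)\ne\chi(i'_k)$.

A noise block contributes to the entry $(i,i')$ only if $s\le k\le\ell$ and $v=\nu_s(i)$. There are at most $(r+1)D$ such blocks of height $r$. Hence
$$|N(G)(i,i')|\le2D\sum_{r\ge1}(r+1)R^{-r/8}\le12DR^{-1/8}\le\eta .$$
The sum in (2) contributes $M_k(i_k,i'_k)$ if $\nu_k(i)=u_k$, and zero otherwise. All actions in the support of $x^*$ pass through $u_L$, so the claims follow from validity. ∎

This proves part (a). For part (b), it remains to show that the queried strategies put little mass on the end of the path.

### 3.2 Measuring the Progress of the Algorithm

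Let $\mathcal F\subseteq\mathbb R^{\mathcal C}$ be the span of $\mathbf 1$ and the rows of all $Q_\alpha$, so that $\dim\mathcal F\le3D$. For a query $z$ and $f\in\mathcal F$, define $z^{\ell,f}\in\mathbb R^{V_\ell}$ by
$$z^{\ell,f}(w)=\sum_{i:\,\nu_\ell(i)=w}z(i)f(i_\ell).$$
Let $U_{t,\ell}$ be the span of these vectors over all $f\in\mathcal F$ and all queries of the first $t$ rounds. Thus $U_{0,\ell}=\{0\}$, and the dimension grows by at most $6qD$ per round.

For $g\in\mathbb R^{V_\ell}$, direct substitution gives
$$\big((gg^\top\otimes_\ell M_\ell)z\big)(i)=g(\nu_\ell(i))\,(M_\ell\tilde z)(i_\ell),\qquad \tilde z(c)=\sum_{i':\,i'_\ell=c}g(\nu_\ell(i'))z(i').\tag{3}$$
So one product with $gg^\top\otimes_\ell M_\ell$ costs one product with $M_\ell$. In addition, $(M_\ell\tilde z)(c)=\langle g,z^{\ell,f}\rangle$ for $f=M_\ell(c,\cdot)\in\mathcal F$. Therefore
$$g\perp U_{t,\ell}\ \Longrightarrow\ (gg^\top\otimes_\ell M_\ell)z=0\ \text{ for every query $z$ of the first $t$ rounds.}\tag{4}$$

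For $0\le j<\ell$ and $w\in V_\ell$, let $s_j(w)$ be the largest $s\le j$ with $w\in V_\ell(u_s)$. Define the Euclidean norm
$$\|\zeta\|_{j,\ell}^2=\sum_{w\in V_\ell}\sigma_{\ell-s_j(w)}^2\,\zeta(w)^2 .$$
It depends on the path only through $u_j$, is nondecreasing in $j$, and is at most $\|\zeta\|_2^2$.

We now define the *frontier* $k_t$, starting from $k_0=-1$ and stopping when it reaches $L-1$. Divide the rounds into consecutive *phases* of length $H$, and put
$$j_t=\begin{cases}k_{t-1}+1&\text{if $t$ is the first round of a phase,}\\ k_{t-1}&\text{otherwise.}\end{cases}\tag{5}$$
For a layer $\ell>j_t$, let $W_{t,\ell}$ be the orthogonal complement of $U_{t-1,\ell}$ in $U_{t,\ell}$ with respect to $\|\cdot\|_{j_t,\ell}$. Put
$$\lambda_{t,\ell}=\max\{\zeta(u_\ell)^2:\zeta\in W_{t,\ell},\ \|\zeta\|_{j_t,\ell}\le1\},\qquad\Lambda=\frac{\eta^2}{16D}.$$
Layer $\ell$ is *hit* in round $t$ if $\lambda_{t,\ell}>2^{-(\ell-j_t)}\Lambda/H$. Let $k_t$ be the deepest layer hit in round $t$, or $j_t$ if no layer is hit.

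**Lemma 5.** *If $\ell\ge1$ and $\ell>k_t$, then $\zeta(u_\ell)^2\le\Lambda\|\zeta\|_{\ell-1,\ell}^2$ for all $\zeta\in U_{t,\ell}$.*

*Proof.* The case $t=0$ is trivial. Let $S_t=\sum_{t'\le t}\lambda_{t',\ell}$. We show by induction that $|\zeta(u_\ell)|\le\sqrt{S_t}\,\|\zeta\|_{j_t,\ell}$ on $U_{t,\ell}$. Write $\zeta=\zeta'+\zeta''$ with $\zeta'\in U_{t-1,\ell}$ and $\zeta''\in W_{t,\ell}$. Monotonicity of the norms and the Cauchy–Schwarz inequality give
$$|\zeta(u_\ell)|\le\sqrt{S_{t-1}}\,\|\zeta'\|_{j_t,\ell}+\sqrt{\lambda_{t,\ell}}\,\|\zeta''\|_{j_t,\ell}\le\sqrt{S_t}\,\|\zeta\|_{j_t,\ell}.$$
Layer $\ell$ has never been hit, and by (5) the sequence $(j_{t'})$ takes each value at most $H$ times. Hence $S_t\le H\sum_{r\ge1}2^{-r}\Lambda/H=\Lambda$. ∎

### 3.3 Planting the Path Lazily

A *fast schedule* is an integer sequence $(k_1,\dots,k_{T'})$ with $T'\le H\lfloor L/2\rfloor$ such that $k_t\ge j_t$ for all $t$ and $k_{T'-1}<k_{T'}=L-1$. Here $k_0=-1$ and $j_t$ is given by (5). Layer $\ell$ *opens* in round $t_\ell=\min\{t:k_t\ge\ell\}$.

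Since $t_0=1$ and $0\le t_{\ell+1}-t_\ell\le H$, there are at most $(H+1)^L$ fast schedules. Each of them satisfies
$$\sum_{t\le T'}(k_t-j_t)=L-\lceil T'/H\rceil\ge L/2 .\tag{6}$$
We fix one fast schedule in this subsection and the next, so that $k_t$, $j_t$ and $t_\ell$ are deterministic.

Given a path and a sequence of queries, define vectors $g_\ell$ as follows. Put $g_0=e_{u_0}$. For $\ell\ge1$, let $\omega_\ell(w)=\sigma_{\ell-s_{\ell-1}(w)}$. Let $\rho_\ell$ minimize $\sum_w\rho(w)^2/\omega_\ell(w)^2$ subject to
$$\langle\rho,\zeta\rangle=\zeta(u_\ell)\quad\text{for all }\zeta\in U_{t_\ell-1,\ell},$$
and put $g_\ell=e_{u_\ell}-\rho_\ell$. Then $g_\ell\perp U_{t_\ell-1,\ell}$, and $g_\ell$ is determined by $u_\ell$ and the queries made before round $t_\ell$.

The *lazy run* on an input answers the queries of round $t\le T'$ with the matrix
$$N(G)+\sum_{\ell\le k_t}g_\ell g_\ell^\top\otimes_\ell M_\ell .$$
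Let $\mathcal B$ be the set of inputs for which, in the lazy run, layer $k_t$ is hit in round $t$ whenever $k_t>j_t$.

**Lemma 6.** $\mathbb P_0(\mathcal B)\le R^{-L/8}$.

*Proof.* Condition on $G$. Let $\mathcal G_t$ be the $\sigma$-field generated by the pairs $(\theta_\ell,a_\ell)$ with $\ell<j_t$, and by the products with $M_{j_t}$ that the lazy run uses in (3) before round $t$. It determines $u_{j_t}$ and all queries up to and including round $t$. Since $k_{t'}\le j_t$ for $t'<t$, it also determines whether the hits required in earlier rounds occurred.

By (5), layer $j_t$ was not open before the current phase. So at most $2q(H-1)$ products with $M_{j_t}$ have been used. By (G1) and the independence of the gadgets, the winners $a_{j_t},a_{j_t+1},\dots$ are independent and uniform given $\mathcal G_t$.

Suppose that $r=k_t-j_t\ge1$, and put $\ell=k_t$. Given $\mathcal G_t$, the node $u_\ell$ is uniform on the $R^r$ nodes of $V_\ell(u_{j_t})$. We have $\lambda_{t,\ell}=\sum_\zeta\zeta(u_\ell)^2$, where $\zeta$ runs over a $\mathcal G_t$-measurable orthonormal basis of $W_{t,\ell}$. Each basis vector satisfies $\sum_{w\in V_\ell(u_{j_t})}\zeta(w)^2\le\sigma_r^{-2}$. Thus
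$$\mathbb E_0[\lambda_{t,\ell}\mid\mathcal G_t]\le6qD\,R^{-r}\sigma_r^{-2}=6qD\,R^{-r/2}.$$
By Markov's inequality, the conditional probability of the hit is at most
$$96\,qHD^2\eta^{-2}\,2^rR^{-r/2}\le(2K^2R^{-1/2})^r\le R^{-r/4}.$$
Multiplying these bounds over $t$ and using (6) proves the lemma. ∎

### 3.4 Comparing the Real and Lazy Runs

We now show that a real run which follows the schedule is also a lazy run with slightly shifted noise. The shift depends on the noise, so we use the following discrete form of Girsanov's theorem. Its proof is in Appendix B.

**Lemma 7.** *Let $Z$ be a standard Gaussian vector, and let $F=F(Z)$ be a vector in the same space. Suppose that there is a random orthonormal basis $(\psi_k)$ such that $\psi_k$ and $\langle F,\psi_k\rangle$ are functions of $\langle Z,\psi_1\rangle,\dots,\langle Z,\psi_{k-1}\rangle$. Then, for every Borel set $S$,*
$$\Pr\big(Z+F\in S,\ \|F\|_2^2\le L\big)\le e^{L/2}\Pr(Z\in S)^{1/2}.$$

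Let $\mathcal E$ be the event that the frontier of the real run on $B$ equals the fixed schedule.

**Lemma 8.** $\mathbb P(\mathcal E)\le(2\sqrt e)^LR^{L/64}\,\mathbb P_0(\mathcal B)^{1/2}$.

*Proof.* Fix valid gadget pairs and all noise blocks other than the path blocks. Let $Z$ denote the entries of the path blocks, and let $Z_\ell$ be its part in layer $\ell$. For now, let $Z$ be an untruncated standard Gaussian vector. Run the algorithm on $B$ for $T'$ rounds, and compute the vectors $g_\ell$ from its queries and the fixed schedule.

*Step 1: the shift.* For $\ell\ge1$ and a symmetric matrix $E$ on $V_\ell$, define an array $\Phi_\ell(E)$ as follows. For each $(w,w')$ and $\alpha$, let $s=\min\{s_{\ell-1}(w),s_{\ell-1}(w')\}$, and place $\theta_\ell(\alpha)E(w,w')/\sigma_{\ell-s}$ at position $(w,w')$ of the path block $(\ell,u_s,\alpha)$. All other entries are zero. Then
$$N(\Phi_\ell(E))=E\otimes_\ell M_\ell,\qquad\|\Phi_\ell(E)\|_2^2\le D\sum_{w,w'}\frac{E(w,w')^2}{\min\{\omega_\ell(w),\omega_\ell(w')\}^2}.\tag{7}$$
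Put $F_\ell=\Phi_\ell(e_{u_\ell}e_{u_\ell}^\top-g_\ell g_\ell^\top)$ and $F=\sum_{\ell\ge1}F_\ell$. By (2) and (7),
$$B=N(G+F)+\sum_{\ell=0}^{L-1}g_\ell g_\ell^\top\otimes_\ell M_\ell .$$
By (4), the terms with $\ell>k_t$ annihilate the queries of round $t$. By induction on $t$, the lazy run with noise $G+F$ therefore has the same queries and answers as the real run with noise $G$. In particular, on $\mathcal E$ the shifted input belongs to $\mathcal B$.

*Step 2: the shift is small on $\mathcal E$.* On $\mathcal E$, Lemma 5 applies to $U_{t_\ell-1,\ell}$. Let $\zeta^*$ represent the functional $\zeta\mapsto\zeta(u_\ell)$ on this space with respect to $\|\cdot\|_{\ell-1,\ell}$, so that $\|\zeta^*\|^2_{\ell-1,\ell}\le\Lambda$. The vector $\omega_\ell^2\zeta^*$ is feasible in the definition of $\rho_\ell$. Hence
$$\|\rho_\ell\|_2^2\le\|\rho_\ell/\omega_\ell\|_2^2\le\Lambda .$$
We have
$$e_{u_\ell}e_{u_\ell}^\top-g_\ell g_\ell^\top=e_{u_\ell}\rho_\ell^\top+\rho_\ell e_{u_\ell}^\top-\rho_\ell\rho_\ell^\top .$$
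Since $\omega_\ell$ is largest at $u_\ell$, the weighted sum in (7) is at most $\Lambda$ for each of the first two terms. For the third term, it is at most $2\|\rho_\ell/\omega_\ell\|_2^2\|\rho_\ell\|_2^2\le2\Lambda^2$. The triangle inequality gives $\|F_\ell\|_2\le4\sqrt{D\Lambda}\le1$. Different layers use disjoint coordinates, so on $\mathcal E$,
$$\|F\|_2^2\le L,\qquad\|F\|_\infty\le1 .\tag{8}$$

*Step 3: Lemma 7 applies.* Reveal $Z$ round by round. Once the queries of round $t$ are determined, reveal all of $Z_\ell$ for every layer with $t_\ell=t$. For every layer with $t_\ell>t$, reveal the coordinates of $N(Z_\ell)z$ for each query $z$ of the round. These values determine the answers, and hence the next queries. After round $T'$, all of $Z$ has been revealed.

Apply Gram–Schmidt to the revealed linear functionals, in order, dropping the redundant ones. This yields an orthonormal basis $(\psi_k)$. Each $\psi_k$ lies in a single layer $\ell$ and is determined by the earlier coordinates $\langle Z,\psi_{k'}\rangle$. There are two cases.

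- If $\psi_k$ is created in round $t_\ell$, then $F_\ell$ is already determined by the earlier queries.
- If $\psi_k$ is created before round $t_\ell$, put $\Sigma_\ell=\Phi_\ell(e_{u_\ell}e_{u_\ell}^\top)$, which does not depend on $Z$. By (4), $N(F_\ell)z=N(\Sigma_\ell)z$ for all queries $z$ made before round $t_\ell$. The vector $\psi_k$ is a combination of the functionals associated with these queries, so $\langle F,\psi_k\rangle=\langle\Sigma_\ell,\psi_k\rangle$.

In both cases, $\langle F,\psi_k\rangle$ is determined by the earlier coordinates.

*Step 4: truncation.* For $\kappa\in\{1,2\}$, let $\mathrm{Box}_\kappa$ be the set of values of $Z$ whose entries of height $r$ are at most $\kappa R^{r/8}$ in absolute value. Since $D\le R$ and $R\ge2^{128}$, a given layer violates the constraints of $\mathrm{Box}_1$ with probability at most
$$\sum_{r\ge1}2DR^{2r}\exp(-R^{r/4}/2)\le1/2 .$$
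Thus $\Pr(Z\in\mathrm{Box}_1)\ge2^{-L}$.

Let $\mathcal B'$ be the set of values of the path blocks that complete the fixed data to an input in $\mathcal B$. If $Z\in\mathrm{Box}_1$ and $\mathcal E$ holds, then Step 1 and (8) give $Z+F\in\mathrm{Box}_2\cap\mathcal B'$ and $\|F\|_2^2\le L$. Lemma 7 now yields
$$\Pr(\mathcal E\mid Z\in\mathrm{Box}_1)\le2^Le^{L/2}\Pr(Z\in\mathcal B'\mid Z\in\mathrm{Box}_2)^{1/2}.$$
The left probability is that of $\mathcal E$ under $\mathbb P$, and the right one is that of $\mathcal B$ under $\mathbb P_0$, both conditional on the fixed data. By (G2), the law of the fixed data under $\mathbb P$ has density at most $R^{L/32}$ with respect to its law under $\mathbb P_0$. Averaging and applying Jensen's inequality proves the lemma. ∎

### 3.5 Proof of Theorem 3

Let $T=H\lfloor L/2\rfloor$. By Lemmas 6 and 8 and a union bound over fast schedules, the frontier reaches $L-1$ within $T$ rounds with probability at most
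$$\big(2\sqrt e\,(H+1)\big)^LR^{L/64}R^{-L/16}\le K^LR^{-3L/64}\le R^{-L/64}.$$
Suppose that this does not happen, and let $z$ be a strategy queried in these rounds. The vector $z^{L-1,\mathbf 1}\in U_{T,L-1}$ is a probability vector, so Lemma 5 gives $z^{L-1,\mathbf 1}(u_{L-1})\le\sqrt\Lambda\le\eta$. In particular, $z$ puts mass at most $\eta$ on the actions that pass through $u_L$. By Lemma 4,
$$\langle x^*,Az\rangle\ge\frac{(\gamma-\eta)(1-\eta)}{1+\eta}\ge\gamma-3\eta .\qquad∎$$

## 4 Regret Lower Bounds

This section applies Theorem 3 with $H=1$, in which case (G1) only asks that the winner be uniform. The next theorem is our main result.

**Theorem 9.** *Let $m,n\ge2$, $q\ge1$ and $\delta\in(0,1]$, and put*
$$T_0=\left\lfloor\frac{\log\underline n}{2112\,\log(2q/\delta)}\right\rfloor .$$
*There is a distribution on $[-1,1]^{m\times n}$ with the following property. For every randomized $q$-algorithm, with probability at least $1-\underline n^{-1/128}$, every pair of strategies queried in the first $T_0$ rounds has gap at least $2-\delta$. For a randomized learning dynamic, on the same event,*
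$$\mathsf{SocialReg}_T\ge(2-\delta)\min\{T,T_0\}\qquad\text{for all }T\ge1 .$$

**Corollary 10.** *For all $m,n\ge2$ and $T\ge1$, every randomized learning dynamic has a payoff matrix on which*
$$\mathbb E[\mathsf{SocialReg}_T]=\Omega(\min\{T,\log\underline n\}).$$
*Consequently, if $\log m=\Theta(\log n)$, then the minimax values of the expected social regret and of the expected maximum individual regret are both $\Theta(\min\{T,\log n\})$. Optimistic Hedge attains them up to constant factors.*

We compare these results with the known bounds. The lower bound of Tsuchiya (2025) is specific to optimistic Hedge, and that of Tsuchiya (2026) uses a different matrix for each deterministic dynamic. Theorem 9 uses one distribution for all dynamics. The hard games have a simple solution: before duplication, one pure action earns almost the maximum payoff against every other action.

The constant $2$ in the gap bound cannot be increased, as the algorithm of Daskalakis et al. (2009) shows. Take any row $i$, a best response $j$ to it, and a best response $i'$ to $j$. These are found with two queries, and
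$$\mathsf{Gap}\big(\tfrac12(e_i+e_{i'}),e_j\big)\le A(i',j)-\tfrac12\big(A(i,j)-1\big)\le2 .$$

### 4.1 Proofs of Theorem 9 and Corollary 10

*Proof of Theorem 9.* We may assume $T_0\ge1$. Put $\eta=\delta/8$, and let $p$ be a power of two with $96q/\eta\le p<192q/\eta$. Then $p\le(2q/\delta)^{11}$.

Let $\mathcal C$ be the set of polynomials of degree less than $96$ over $\mathbb F_p$. Each polynomial is its own label, so $R=p^{96}$. For $(s,s')\in\mathbb F_p^2$, put
$$Q_{s,s'}(c,c')=\mathbb 1[c(s)=s']-\mathbb 1[c'(s)=s'].$$
These $D=p^2$ matrices have the form required in Definition 2. Choose $a\in\mathcal C$ uniformly, and let $\theta(s,s')=\mathbb 1[a(s)=s']/p$.

Then $M(c,c')=f(c)-f(c')$, where $f(c)$ is the fraction of points at which $c$ agrees with $a$. We have $f(a)=1$, and $0\le f(c)\le95/p\le\eta$ for $c\ne a$. Taking $\bar x=e_a$ shows that this is an $(R,D,0,1-\eta)$-gadget. With $H=1$, we have $K=16qp^2/\eta\le p^3$, and so $R\ge K^{32}$.

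Apply Theorem 3 with $L=\lfloor\log\underline n/\log R\rfloor$. We have $\lfloor L/2\rfloor\ge T_0$ and $\underline n^{1/2}\le R^L\le\underline n$. Thus, with probability at least $1-\underline n^{-1/128}$, every strategy $z$ queried in the first $T_0$ rounds satisfies $\langle x^*,Az\rangle\ge1-4\eta=1-\delta/2$. Both claims follow from (1), since by part (a) the later rounds contribute nonnegative terms. ∎

*Proof of Corollary 10.* Take $q=\delta=1$. If $T_0\ge1$, then Theorem 9 and $\mathsf{SocialReg}_T\ge0$ give expected social regret at least $\frac12\min\{T,T_0\}$. If $T_0=0$, then $\log\underline n=O(1)$. In that case, the game $\pm\begin{pmatrix}0&1\\-1&0\end{pmatrix}$ with a uniformly random sign gives expected social regret at least $1$, by (1) with $x^*$ the winning action.

In either case, some fixed matrix does at least as well as the average. The larger individual regret is at least half of the social regret. The upper bounds follow from Theorem 1 and the trivial bound $2T$ on each regret. ∎

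## 5 Parallel Queries

This section shows that the dependence on $q$ in Theorem 9 is optimal, and that randomization does help when $q$ is large.

**Theorem 11.** *Fix $\varepsilon\in(0,2)$. Consider randomized $q$-algorithms that, on every $n\times n$ game, output a pair with gap at most $\varepsilon$ with probability at least $2/3$. There are constants $c_\varepsilon,C_\varepsilon>0$ such that the least possible number of rounds lies between*
$$\left\lfloor c_\varepsilon\frac{\log n}{\log(2q)}\right\rfloor\quad\text{and}\quad C_\varepsilon\left(1+\frac{\log n}{\log(2q)}\right).$$

The lower bound is Theorem 9 with $\delta=1-\varepsilon/2$, where the output is treated as one more query. The upper bound runs Hedge with a learning rate of order $\log q$, guided by a sampled low-rank model of the game. Its proof is in Appendix C.

For comparison, the construction of Tsuchiya (2026) extends directly to parallel queries. We include the argument in Appendix C.

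**Proposition 12.** *If $n\ge qk2^k$, then every deterministic $q$-algorithm has an $n\times n$ game on which all pairs of strategies queried in the first $k$ rounds have gap at least $1/3$.*

For $q=\sqrt n$ and fixed $\varepsilon<1/3$, deterministic algorithms thus need $\Omega(\log n)$ rounds, while randomized algorithms need $O(1)$.

## 6 Dependence on the Accuracy

This section applies Theorem 3 to a gadget whose winner stays hidden for many rounds.

**Theorem 13.** *There are absolute constants $c,C,\varepsilon_0>0$ such that the following holds whenever $0<\varepsilon\le\varepsilon_0$ and $\log\underline n\ge C\log^2(1/\varepsilon)$. Every randomized $1$-algorithm that, on every $m\times n$ game, outputs a pair with gap at most $\varepsilon$ with probability at least $2/3$ needs at least*
$$c\,\frac{\varepsilon^{-2/3}\log\underline n}{\log^3(1/\varepsilon)}$$
*rounds.*

The exponent $2/3$ matches the algorithm of Karmarkar et al. (2026). For fixed $\varepsilon$ and $m=n$, the dependence on $n$ matches Theorem 1.

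The gadget rests on two facts about a random orthogonal matrix of odd dimension $d$. Its determinant is independent of any $d-1$ products, and this determinant is the only one of $+1$ and $-1$ that is an eigenvalue. We let each player name a sign, exhibit an eigenvector for it, and refute the opponent's eigenvector. Appendix D turns this into the following lemma.

**Lemma 14.** *Let $d\ge3$ be odd and $b\ge1$. Put $\tau=1/200$ and $\mu=\sqrt{2\log(2d^2/\tau)/d}$. There is a gadget with $|\mathcal C|=(8d^2)^b$ and*
$$R=2^b,\qquad D=2b(d^2+1),\qquad h=\Big\lfloor\frac{d-1}4\Big\rfloor,\qquad\gamma=\frac{\tau^2}{6\mu bd^2}.$$

*Proof of Theorem 13.* Use Lemma 14 with $d=8H+1$ and $b=\lceil192\log_2d\rceil$. Then $h=2H$ and $\gamma=\Theta((d\log d)^{-3/2})$. Choose the largest $H$ with $\gamma>\varepsilon$, so that
$$H=\Theta\big(\varepsilon^{-2/3}/\log(1/\varepsilon)\big),\qquad\log|\mathcal C|=\Theta(\log^2(1/\varepsilon)).$$
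Take $q=1$ and $\eta=\gamma/6$. Then $K=O(b^2d^5)$, which is at most $d^6$ if $\varepsilon_0$ is small. Hence $R\ge d^{192}\ge K^{32}$.

Let $L=\lfloor\log\underline n/\log|\mathcal C|\rfloor$, which is at least $2$ if $C$ is large. Suppose that the algorithm stops in fewer than $H\lfloor L/2\rfloor$ rounds, and treat its output as one more query. By Theorem 3 and (1), the output has gap at least $2(\gamma-3\eta)=\gamma>\varepsilon$ with probability at least $1-R^{-L/64}>1/3$. This contradicts the guarantee. ∎

## 7 Conclusion and Future Work

We proved that optimistic Hedge has minimax optimal regret among all learning dynamics when the two action sets have polynomially related sizes. Randomization and communication can improve it by at most a constant factor. The same composition theorem gave the optimal tradeoff between rounds and parallel queries at constant accuracy, and a query lower bound in both the dimension and the accuracy.

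Three questions are left open. Our bound depends only on $\min\{m,n\}$, so it does not determine the randomized minimax regret when $\log m$ and $\log n$ have different orders. We do not know whether the factor $\log^3(1/\varepsilon)$ in Theorem 13 can be removed. Finally, we made no attempt to optimize constants, and the leading constant of the minimax regret remains unknown.

## Appendix A Additional Related Work

Daskalakis et al. (2011) proved an $\Omega(1/T)$ lower bound on the convergence of average strategies, with no dependence on the numbers of actions. The closest result to Theorem 9 is that of Tsuchiya (2026), which covers all $m$, $n$ and $T$ for deterministic dynamics. As in that work, our logarithm arises because the set of candidate actions shrinks by only a constant factor per round. The closest result to Theorem 13 is that of Wu and Fang (2026). Their proof builds on Braverman et al. (2020) and uses the smallest singular value of a Gaussian matrix.

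Soleymani and Piliouras (2026) and Ha and Luo (2026) obtain regret $O(\log n)$ in general-sum games with a fixed number of players. Corollary 10 shows that randomization cannot improve this dependence on $n$ either.

Several of our tools have precedents. Adding terms that are orthogonal to past queries is the resisting-oracle method of Nemirovski and Yudin (1983), used for matrix games by Hadiji et al. (2023), Kornowski and Shamir (2026), and Tsuchiya (2026). Simchowitz et al. (2018) use truncated likelihood ratios to hide a single spike in a Gaussian matrix from adaptive products. Our frontier resembles the progress measure for probabilistic zero-chains (Arjevani et al., 2023). The variance profile of our noise resembles the ultrametric ensemble of Fyodorov et al. (2009), and the polynomial family in Section 4 is the design of Nisan and Wigderson (1994).

The algorithm in Appendix C combines column sampling (Frieze et al., 2004) with low-rank models on multiplicatively stable regions (Karmarkar et al., 2026). A similar logarithmic saving is known for parallel boosting (Lyu et al., 2024).

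## Appendix B Omitted Details from Section 3

*Proof of Lemma 7.* Put $\xi_k=\langle Z,\psi_k\rangle$ and $\varphi_k=\langle F,\psi_k\rangle$. By induction, given $\xi_1,\dots,\xi_{k-1}$, the component of $Z$ orthogonal to $\psi_1,\dots,\psi_{k-1}$ is standard Gaussian on that subspace. Hence the $\xi_k$ are independent standard Gaussians. Since $\varphi_k$ is determined by the past, both of
$$Y_\pm=\exp\Big(\pm\sum_k\varphi_k\xi_k-\tfrac12\|F\|_2^2\Big)$$
have mean one.

Under the measure with density $Y_-$, the variable $\xi_k+\varphi_k$ is standard Gaussian given the past. Therefore, for every fixed vector $w$,
$$\prod_k\exp\Big(\mathrm i\langle w,\psi_k\rangle(\xi_k+\varphi_k)+\tfrac12\langle w,\psi_k\rangle^2\Big)=\exp\Big(\mathrm i\langle w,Z+F\rangle+\tfrac12\|w\|_2^2\Big)$$
has mean one under this measure. So $Z+F$ is standard Gaussian under it, that is, $\mathbb E\big[Y_-\mathbb 1[Z+F\in S]\big]=\Pr(Z\in S)$.

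Since $Y_+Y_-=e^{-\|F\|_2^2}$, the Cauchy–Schwarz inequality gives
$$\Pr(Z+F\in S,\ \|F\|_2^2\le L)\le e^{L/2}\,\mathbb E\Big[\sqrt{Y_+Y_-}\,\mathbb 1[Z+F\in S]\Big]\le e^{L/2}\Pr(Z\in S)^{1/2}.\qquad∎$$

## Appendix C Omitted Details from Section 5

### C.1 Proof of the Upper Bound in Theorem 11

If $q<(12/\varepsilon)^8$, then Theorem 1 suffices. Otherwise, put $\Gamma=q^{1/8}$ and $\kappa=\frac12\log\Gamma$. Start from uniform $x_1$ and $y_1$. Stage $k=1,\dots,J$ uses three rounds.

1. Sample $q$ columns independently from $y_k$ and query them. Let $\tilde A=\mathrm{diag}(\sqrt{x_k})A$, and let $\Pi$ be the orthogonal projection onto the span of the sampled columns of $\tilde A$.
2. Obtain $\hat A=\mathrm{diag}(\sqrt{x_k})^{-1}\Pi\tilde A$ from $q$ products with $A^\top$. Let $(\hat x_k,\hat y_k)$ be a saddle point of $\hat A$ over the strategies with $x\le\Gamma x_k$ and $y\le\Gamma y_k$.
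3. Query $(\hat x_k,\hat y_k)$. Set $x_{k+1}\propto x_k\exp(\kappa A\hat y_k)$ and $y_{k+1}\propto y_k\exp(-\kappa A^\top\hat x_k)$, coordinatewise.

The output is the average of the pairs $(\hat x_k,\hat y_k)$.

The columns of $\tilde A$ have Euclidean norm at most one. Let $\Sigma=\tilde A\,\mathrm{diag}(y_k)\tilde A^\top$ be their second moment under $y_k$, and let $\hat\Sigma$ be the second moment of the sample. Then $\mathbb E\|\Sigma-\hat\Sigma\|_F^2\le1/q$ and $(I-\Pi)\hat\Sigma=0$. Hence $\epsilon_k=\|(I-\Pi)\tilde A\,\mathrm{diag}(\sqrt{y_k})\|_{\mathrm{op}}$ satisfies
$$\epsilon_k^2=\|(I-\Pi)(\Sigma-\hat\Sigma)(I-\Pi)\|_{\mathrm{op}}\le\|\Sigma-\hat\Sigma\|_F,\qquad\mathbb E\,\epsilon_k\le q^{-1/4}.$$

Strategies in the region of the second step satisfy $\|x/\sqrt{x_k}\|_2^2\le\Gamma$ and $\|y/\sqrt{y_k}\|_2^2\le\Gamma$. So $|\langle x,(A-\hat A)y\rangle|\le\Gamma\epsilon_k$ on this region. It contains $(x_{k+1},y_{k+1})$, because $e^{2\kappa}=\Gamma$. The saddle point property then gives
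$$\langle x_{k+1},A\hat y_k\rangle-\langle\hat x_k,Ay_{k+1}\rangle\le2\Gamma\epsilon_k .\tag{9}$$

By Jensen's inequality,
$$\log\langle x_k,e^{\kappa A\hat y_k}\rangle=-\log\langle x_{k+1},e^{-\kappa A\hat y_k}\rangle\le\kappa\langle x_{k+1},A\hat y_k\rangle .$$
Summing over $k$ yields
$$\max_i\sum_k(A\hat y_k)(i)\le\frac{\log n}{\kappa}+\sum_k\langle x_{k+1},A\hat y_k\rangle,$$
and the symmetric bound holds for the $y$-player. With (9), the expected gap of the output is at most
$$\frac{32\log n}{J\log q}+2q^{-1/8}.$$
This is at most $\varepsilon/3$ for $J=\lceil192\log n/(\varepsilon\log q)\rceil$. Markov's inequality completes the proof. ∎

### C.2 Proof of Proposition 12

We follow Tsuchiya (2026), with $q$ constraints per round in place of one. Put $\alpha_0=\beta_0=\mathbf 1$ and $I_t=\{i:\alpha_t(i)=1\}$.

After the queries of round $t$ are chosen, consider the vectors in $[-1,1]^n$ that are supported on $I_{t-1}$ and orthogonal to all $x$-queries so far. They form a symmetric polytope, and each vertex has at least $|I_{t-1}|-qk$ coordinates equal to $\pm1$. So we can choose $\alpha_t$ in it with $|I_t|\ge(|I_{t-1}|-qk)/2$. Since $n\ge qk2^k$, some $i^*$ has $\alpha_t(i^*)=1$ for all $t\le k$. Choose $\beta_t$ and $j^*$ in the same way from the $y$-queries.

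Answer round $t$ with $A_t=\frac13\sum_{s\le t}(\alpha_s-\alpha_{s-1})\beta_s^\top$. By orthogonality, all answers agree with $A=A_k$. Each sequence $(\alpha_s(i))_s$ consists of ones, then at most one other value, then zeros. Its total variation is at most $3$, so the entries of $A$ lie in $[-1,1]$.

Row $i^*$ of $A$ is zero, and column $j^*$ equals $(\alpha_k-\mathbf 1)/3$. Thus $\max_i(Ay)(i)\ge0$ and $(A^\top x)(j^*)=-1/3$ for every queried pair of strategies. ∎

## Appendix D Omitted Details from Section 6

We use the following classical fact (Katz and Sarnak, 1999; Meckes, 2019, Chapter 3). For odd $d$, a Haar matrix in $SO(d)$ has the eigenvalue $1$ and $(d-1)/2$ conjugate pairs $e^{\pm\mathrm i\vartheta}$. The angles $\vartheta\in[0,\pi]$ have one-point intensity
$$\frac2\pi\sum_{j=0}^{(d-3)/2}\sin^2\big((j+\tfrac12)\vartheta\big)\le\frac d\pi .\tag{10}$$
Let $W$ be the discrete Hartley matrix, $W(i,j)=(\cos(2\pi ij/d)+\sin(2\pi ij/d))/\sqrt d$. It is orthogonal, and its entries are at most $\sqrt{2/d}\le\mu$ in absolute value.

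**Lemma 15.** *Let $O$ be Haar in $O(d)$, and let $U=(\det O)\,O$. With probability at least $1-4\tau$:*

*(i) all entries of $OW$ are at most $\mu$ in absolute value;*

*(ii) there is a unit vector $v$ with $Uv=v$ and $v(1)\ge\tau/\sqrt d$;*

*(iii) $I+U$ is invertible and $\|(I+U)^{-1}e_1\|_2\le\sqrt d/\tau$.*

*Proof.* Each entry of $OW$ is distributed as a coordinate of a uniform unit vector. So (i) fails with probability at most $2d^2e^{-d\mu^2/2}=\tau$.

Since $d$ is odd, $U$ is Haar in $SO(d)$. By conjugation invariance, its fixed line is uniformly distributed. A coordinate of a uniform unit vector has density at most $\sqrt d/2$, so (ii) fails with probability at most $\tau$.

Let $\mathcal A$ be the event that every angle satisfies $\pi-\vartheta\ge\pi\tau/d$. By (10), it fails with probability at most $\tau$. Since $|1+e^{\mathrm i\vartheta}|\ge2(\pi-\vartheta)/\pi$,
$$\mathbb E\big[\|(I+U)^{-1}\|_F^2\,\mathbb 1_{\mathcal A}\big]\le\frac14+\frac d\pi\int_{\pi\tau/d}^\infty\frac{\pi^2}{2s^2}\,\mathrm ds\le\frac{d^2}\tau .$$
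Conjugation invariance gives $\mathbb E[\|(I+U)^{-1}e_1\|_2^2\,\mathbb 1_{\mathcal A}]\le d/\tau$. By Markov's inequality, (iii) fails with probability at most $2\tau$. ∎

*Proof of Lemma 14.* Let $\mathcal C_0$ be the set of triples $(s,w,z)$ with $s\in\{\pm1\}$ and $w,z\in\{\pm e_1,\dots,\pm e_d\}$. For $c=(s,w,z)$ and $c'=(s',w',z')$, put
$$\Psi_O(c,c')=\mathbb 1[s\ne s']\,\Big\langle w,\ \frac\tau de_1-(I-sO)Wz'\Big\rangle .$$
Let $\mathcal C=\mathcal C_0^b$, and label an action by its $b$ signs. Draw independent Haar matrices $O_1,\dots,O_b\in O(d)$, and define
$$a=(\det O_1,\dots,\det O_b),\qquad M(c,c')=\frac1{6\mu b}\sum_{k=1}^b\big(\Psi_{O_k}(c_k,c'_k)-\Psi_{O_k}(c'_k,c_k)\big).$$

*The form of $M$.* Fix $k$ and the sign $s$, and expand the inner product in coordinates. This gives $d^2+1$ terms, each a multiple of a fixed matrix $fg^\top$. The vectors $f,g\in\{0,\pm1\}^{\mathcal C}$ are supported on the actions whose $k$-th sign is $s$ and $-s$, respectively. Hence $M$ is a combination of $D=2b(d^2+1)$ matrices $fg^\top-gf^\top$ of the required form. The coefficients are $\tau/d$ and the entries of $-(I-sO_k)W$, all divided by $6\mu b$.

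*Property (G1).* For each $k$, a product with $M$ can be computed from two products with $O_k$ and two with $O_k^\top$. Give these products to the algorithm. Each of them reveals a relation $O_kv=v'$, so after $h$ products with $M$ it knows $O_k$ on a subspace of dimension at most $4h<d$.

By invariance of Haar measure and induction over the products, the matrices $O_k$ are conditionally independent. Each is uniform on a coset of the group of orthogonal maps that fix its subspace pointwise. This group contains a reflection. Hence the determinants are conditionally independent and uniform.

*Property (G2).* Lemma 15 holds for all $k$ with probability at least $0.98^b\ge R^{-1/32}$. On this event, $|\Psi_{O_k}|\le3\mu$, and all entries of $\theta$ and $M$ lie in $[-1,1]$.

Fix $k$, and write $O=O_k$, $s=\det O$ and $U=sO$. Put
$$\bar w=\frac v{\sqrt d},\qquad\bar z=\frac\tau dW^\top(I+U)^{-1}e_1 .$$
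Both vectors have Euclidean norm at most $1/\sqrt d$, and hence $\ell_1$-norm at most one. So there is a random $c=(s,w,z)\in\mathcal C_0$ with $\mathbb Ew=\bar w$ and $\mathbb Ez=\bar z$.

Let $c'=(-s,w',z')$ be arbitrary. Since $\bar w^\top(I-U)=0$ and $(I+U)W\bar z=\frac\tau de_1$, we have
$$\mathbb E\,\Psi_O(c,c')=\frac\tau d\bar w(1)\ge\frac{\tau^2}{d^2},\qquad\mathbb E\,\Psi_O(c',c)=0 .$$
If $c'$ has sign $s$, both terms vanish.

Let $\bar x$ be the product of these $b$ distributions. It is supported on the label $a$. An action with another label differs from $a$ in at least one sign, so $\bar x$ earns at least $\tau^2/(6\mu bd^2)=\gamma$ against it. ∎
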